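# On the Regret of UCB-like Algorithms in Gaussian Process Bandits: Counterexamples and a Short Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian Process bandits model the sequential optimization of a noisy function when every poor choice has a cost. The main theorem of Nuara, Trovò, Crippa, Gatti, and Restelli (AAMAS 2020) states that a broad family of UCB-like algorithms has regret $\tilde O(\sqrt{\gamma_T T})$ with high probability, where $T$ is the horizon and $\gamma_T$ the maximum information gain. **That theorem is false as stated, so it has no proof at full strength, simpler or otherwise.** We give a three-arm instance on which a member of the family almost surely has linear regret. We also show that DAGP-UCB, the algorithm proposed in that work, violates the bound with probability tending to one as the number of independent arms grows. We then prove two corrected statements. If the index is maximized over an explicit set of admissible arms, the bound holds for the whole family with its original constants, by the short classical argument for GP-UCB. Without any modification, DAGP-UCB satisfies the bound on each fixed finite instance from a random time onward.

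## KEYWORDS

Gaussian Process Bandits; Regret Bounds; Counterexamples

## 1 INTRODUCTION

A learner who sets prices or divides an advertising budget has to discover a good decision while paying for the bad ones. The Gaussian Process Multi-Armed Bandit (GPMAB) setting models the unknown reward as a draw from a Gaussian Process (GP) and measures this payment by the cumulative regret. Its standard algorithm, GP-UCB [9], pulls the arm that maximizes the posterior mean plus a bonus proportional to the posterior standard deviation.

Nuara et al. [6] allow far more general bonuses. Their Theorem 1 asserts that a GP-UCB-type regret bound holds whenever the bonus lies between zero and a multiple of the *largest* posterior standard deviation. However, the information gain controls only the uncertainty of the arms that are *pulled*. The difference breaks the statement as well as its proof.

The contributions of this paper are:

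- a counterexample to Theorem 1 of [6], with the invalid step identified (Theorem 1), which extends to the compact-domain Theorem 2 of [6];
- a restriction of the selection rule under which every member of the family attains the claimed finite-domain bound (Theorem 2), and a compact-domain analogue (Theorem 3);
- a proof that the finite-time guarantee for DAGP-UCB, Theorem 4 of [6], is false (Theorem 4), and that an asymptotic form of it is true (Theorem 5).

The proofs use only textbook probability and linear algebra.

## 2 RELATED WORKS

The closest positive result is the analysis of GP-UCB by Srinivas et al. [9]. The proofs of our Theorems 2 and 3 are their argument, written out in full under a weaker selection condition. They are shorter than the derivations in [6], but we do not claim that they are simpler than those of [9].

A second group of works studies rules that inherit the GP-UCB guarantee. Xu et al. [12] accept an expert-guided proposal only if it is plausibly optimal and its uncertainty is at least a fixed fraction of that of the GP-UCB choice. Our admissibility condition is a one-inequality variant of that idea. Kim et al. [5] analyze inexact maximization of the UCB score. Sugiura et al. [10, Condition 4.1] take as a hypothesis that the expected instantaneous regret is controlled by the standard deviation of the pulled arm.

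A third group concerns insufficient exploration. Greedy policies are known to suffer linear regret; see Slivkins [8, Section 11.2], Banihashem et al. [1], and, in a Gaussian model, Singhvi et al. [7, Section 8.4]. Takeno et al. [11] show that GP-UCB with a constant confidence parameter can have linear expected regret. These results already cast doubt on the theorem of [6], whose family contains such policies, although we know of no earlier work that points out the error. Our Theorem 4 borrows a familiar device from this literature, an arm whose running estimate never falls below a threshold (see also Bayati et al. [2]). What we add is that the weights of DAGP-UCB expose it to the same failure.

Finally, Cowan and Katehakis [4] show that, in classical bandits, very little exploration suffices for slowly growing almost-sure regret. Theorem 5 is a result of that type for GP posteriors.

## 3 PROBLEM STATEMENT

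Let $f\sim GP(0,k)$ on $\mathcal D\subset\mathbb R^d$, with $k(x,x)\le1$. In round $t$, a policy uses the past observations to choose $x_t\in\mathcal D$ and receives $y_t=f(x_t)+\epsilon_t$. The noises are $\mathcal N(0,\lambda)$, with $\lambda>0$, and are independent of each other and of $f$. With $x^*$ a maximizer of $f$, the regret is

$$R_T=\sum_{t=1}^T\big(f(x^*)-f(x_t)\big).$$

The definition in [6] also averages over the internal randomness of the policy, which changes nothing for a deterministic policy. We break ties by an arbitrary deterministic rule.

**Gaussian Process.** Given the first $t$ observations, $f(x)$ is Gaussian with mean and variance

$$\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x),\tag{1}$$

where $\mathbf k_t(x)=(k(x_i,x))_{i\le t}$, $K_t=(k(x_i,x_j))_{i,j\le t}$, and $\mathbf y_t=(y_i)_{i\le t}$. The standard deviation $\sigma_t(x)$ is at most $1$ and nonincreasing in $t$.

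**Maximum Information Gain.** With repetitions allowed among the points, define

$$\gamma_T=\max_{x_1,\dots,x_T\in\mathcal D}\ \tfrac12\log\det(I+K_T/\lambda).$$

## 4 UCB-LIKE ALGORITHMS IN THE GPMAB SETTING

Fix $\delta\in(0,1)$ and a positive nondecreasing sequence $\beta_t$, which may depend on $\delta$. A *UCB-like algorithm* [6] pulls

$$x_t\in\arg\max_{x\in\mathcal D}\ \mu_{t-1}(x)+\sqrt{\beta_t}\,h_t(x),\qquad h_t(x):=\sum_{x'\in\mathcal D}w_t(x,x')S_t(x,x'),\tag{2}$$

where $w_t\ge0$ and $\sum_{x'}w_t(x,x')\le1$. We call the maximized quantity the *index* of $x$. The hypothesis placed on the uncertainty term is

$$0\le S_t(x,x')\le\max_{z\in\mathcal D}\sigma_{t-1}(z).\tag{3}$$

### 4.1 Finite Domain

For finite $\mathcal D$, put

$$b_t:=2\log\frac{\pi^2t^2|\mathcal D|}{6\delta},\qquad G_T:=\sqrt{\frac{4(\beta_T+4b_T)}{\log(1+1/\lambda)}\,\gamma_TT}.$$

Theorem 1 of [6] claims that (2) and (3) imply $\mathbb P(R_T\le G_T)\ge1-\delta$. The following example refutes this for every $\delta$ and $\lambda$.

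**Theorem 1.** *Let $\mathcal D=\{-1,0,1\}$ and $k(x,x')=xx'$. Consider the UCB-like algorithm with any $\beta_t=O(\log t)$ and*

$$w_t(x,x')=\mathbf 1\{x=x'\},\qquad S_t(x,x')=\Big(1-\frac{|x|}{2}\Big)\max_{z\in\mathcal D}\sigma_{t-1}(z).$$

*This algorithm satisfies (3), yet $\mathbb P(R_T\le G_T)\to0$ as $T\to\infty$.*

*Proof.* Condition (3) is immediate. We have $f(x)=\theta x$ with $\theta\sim\mathcal N(0,1)$. Under the prior, the index of $x$ is $\sqrt{\beta_t}(1-|x|/2)$, whose only maximizer is $0$. Pulling $0$ returns pure noise and leaves the posterior equal to the prior. Hence $x_t=0$ in every round, and $R_T=T|\theta|$.

On the other hand, any $T$ points satisfy $\det(I+K_T/\lambda)=1+\sum_t x_t^2/\lambda$. Thus $\gamma_T=\frac12\log(1+T/\lambda)$ and $G_T=O(\sqrt T\log T)$. It follows that $\mathbb P(|\theta|\le G_T/T)\to0$. □

The invalid step in [6] is in the last display of the proof of Theorem 1, which uses

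$$\sum_{t=1}^T\frac12\max_{x\in\mathcal D}\log\Big(1+\frac{\sigma_{t-1}^2(x)}{\lambda}\Big)\le\gamma_T.$$

In our example this reads $T\log(1+1/\lambda)\le\log(1+T/\lambda)$, which fails already at $T=2$. The inequality is valid when the maximum is replaced by the value at $x_t$.

Requiring optimism is not enough to fix the statement. With $\beta_t=4b_t$, every index in Theorem 1 is at least the upper confidence bound $\mu_{t-1}(x)+\sqrt{b_t}\,\sigma_{t-1}(x)$. The repair below instead ties the loss of the pulled arm to that arm's own uncertainty.

**Definition 1 (Admissible Arm).** *An arm $x$ is admissible in round $t$ if*

$$\mu_{t-1}(x)+\big(\sqrt{b_t}+\sqrt{\beta_t}\big)\sigma_{t-1}(x)\ \ge\ \max_{z\in\mathcal D}\Big[\mu_{t-1}(z)+\sqrt{b_t}\,\sigma_{t-1}(z)\Big].\tag{4}$$

The learner can check this condition. An admissible arm always exists, since any maximizer of the right-hand side is one.

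**Theorem 2.** *Let $\mathcal D$ be finite, and let a policy pull only admissible arms. With probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le\big(\sqrt{\beta_T}+2\sqrt{b_T}\big)\sqrt{\frac{2\gamma_TT}{\log(1+1/\lambda)}}\le G_T.\tag{5}$$

*Proof.* A standard Gaussian $\xi$ satisfies $\mathbb P(|\xi|>u)\le e^{-u^2/2}$ for $u\ge0$. Apply this conditionally on the past and take a union bound. Outside an event of probability at most $\sum_t|\mathcal D|e^{-b_t/2}=\delta$,

$$|f(x)-\mu_{t-1}(x)|\le\sqrt{b_t}\,\sigma_{t-1}(x)\quad\text{for all }x\text{ and }t.\tag{6}$$

Write $s_t=\sigma_{t-1}(x_t)$. Using (6) at $x^*$, then (4), then (6) at $x_t$, we get

$$f(x^*)\le\mu_{t-1}(x_t)+\big(\sqrt{b_t}+\sqrt{\beta_t}\big)s_t\le f(x_t)+\big(\sqrt{\beta_t}+2\sqrt{b_t}\big)s_t.\tag{7}$$

By (1) and the Schur complement formula, $\det(I+K_t/\lambda)=(1+s_t^2/\lambda)\det(I+K_{t-1}/\lambda)$. Concavity gives $u\log(1+1/\lambda)\le\log(1+u/\lambda)$ for $u\in[0,1]$. Therefore

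$$\log(1+1/\lambda)\sum_{t=1}^Ts_t^2\le\sum_{t=1}^T\log(1+s_t^2/\lambda)=\log\det(I+K_T/\lambda)\le2\gamma_T.\tag{8}$$

Now sum (7), using that $\beta_t$ and $b_t$ are nondecreasing. The Cauchy–Schwarz bound $\sum_ts_t\le(T\sum_ts_t^2)^{1/2}$ and (8) give the first inequality of (5). The second follows from $(\sqrt{\beta_T}+2\sqrt{b_T})^2\le2(\beta_T+4b_T)$. □

Consequently, **every UCB-like algorithm satisfies the bound claimed in [6] once the maximization in (2) is restricted to admissible arms.** The weights, the uncertainty terms, and the constants stay as they are.

No restriction is needed when, for all $x$ and $t$,

$$\sqrt{b_t}\,\sigma_{t-1}(x)\le\sqrt{\beta_t}\,h_t(x)\le\big(\sqrt{b_t}+\sqrt{\beta_t}\big)\sigma_{t-1}(x),\tag{9}$$

because every maximizer of the index then satisfies (4). This covers GP-UCB with any $\beta_t\ge b_t$. Neither half of (9) can be dropped. The algorithm of Theorem 1 with $\beta_t=4b_t$ satisfies the left half. The greedy policy $h_t\equiv0$ satisfies the right half, and Section 5.1 shows that it also violates the bound.

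### 4.2 Compact Domains

Let $\mathcal D=[0,1]^d$. We use the smoothness condition of [6, 9].

**Assumption 1.** *The paths of $f$ are continuously differentiable, and there are $a\ge1$ and $c>0$ such that $\mathbb P(\sup_x|\partial_jf(x)|\ge L)\le ae^{-(L/c)^2}$ for all $L>0$ and $j\le d$.*

Theorem 2 of [6] runs (2) on an evenly spaced grid with $dt^2c\sqrt{\log(da/\delta)}$ points per axis. Under (3), it claims regret $O(\sqrt{(\beta_T+\log T)\gamma_TT})$ with probability at least $1-\delta$.

Our counterexample carries over. Take a smooth $g:[0,1]\to[-1,1]$ with $g(0)=-1$, $g(1)=1$, and $g=0$ on $[1/3,2/3]$. Let $k(x,x')=g(x)g(x')$, so that $f=\theta g$. Assumption 1 holds with $a=3$ and $c=\max\{10,2\|g'\|_\infty\}$. Every grid then has at least ten points and so contains a zero of $g$. The algorithm of Theorem 1, with $|g(x)|$ in place of $|x|$, pulls only zeros of $g$. Again $R_T=T|\theta|$, while $\gamma_T=\frac12\log(1+T/\lambda)$.

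The repair also carries over.

**Theorem 3.** *Under Assumption 1, let $L=c\sqrt{\log(2da/\delta)}$ and $\tau_t=\lceil dLt^2\rceil$. Divide $\mathcal D$ into $\tau_t^d$ equal cubes and let $\mathcal D_t$ be the set of their centers. Redefine $b_t=2\log(\pi^2t^2|\mathcal D_t|/(3\delta))$. Suppose that each $x_t$ lies in $\mathcal D_t$ and satisfies (4) with $\mathcal D_t$ in place of $\mathcal D$. With probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le\frac{\pi^2}{6}+\big(\sqrt{\beta_T}+2\sqrt{b_T}\big)\sqrt{\frac{2\gamma_TT}{\log(1+1/\lambda)}}.$$

*Proof.* With probability at least $1-\delta/2$, (6) holds for all $t$ and all $x\in\mathcal D_t$. With probability at least $1-\delta/2$, all partial derivatives of $f$ are bounded by $L$ in absolute value. On both events, a point $z_t\in\mathcal D_t$ nearest to $x^*$ satisfies $f(x^*)-f(z_t)\le Ld/\tau_t\le t^{-2}$, and (7) holds with $z_t$ in place of $x^*$. Sum over $t$ and apply (8) as before. □

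## 5 THE DAGP-UCB ALGORITHM

The algorithm of Theorem 1 was built to fail, so one might hope that the guarantee survives for DAGP-UCB. On a finite domain, DAGP-UCB is rule (2) with $\beta_t=b_t$ and

$$w_t(x,x')=w_t(x'):=\mathbb P\big(Y_{x'}>Y_z\ \text{for all }z\ne x'\big),\qquad S_t(x,x')=\sigma_{t-1}(x')-\sigma_{t,x}(x').$$

Here the $Y_z\sim\mathcal N(\mu_{t-1}(z),\sigma_{t-1}^2(z))$ are independent given the past, and $\sigma_{t,x}$ is the posterior standard deviation after one more pull of $x$. The weight $w_t(x')$ is the quantity estimated by Algorithm 2 of [6]. For independent arms, it equals the posterior probability that $x'$ is optimal.

Theorem 4 of [6] claims that, with probability at least $1-\delta$,

$$R_T\le\sqrt{\frac{18\,b_T\gamma_TT}{\log(1+1/\lambda)}}.\tag{10}$$

This is exactly the first bound in (5) with $\beta_t=b_t$. Hence (10) holds for DAGP-UCB restricted to admissible arms. We now study the unrestricted algorithm.

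### 5.1 Many Arms: Failure of the Finite-Time Bound

The weights sum to at most one. When many independent arms are untried, each of them therefore receives almost no bonus.

**Theorem 4.** *Fix any $\lambda>0$ and $\delta\in(0,1)$. Let $\mathcal D$ be the standard basis of $\mathbb R^n$, let $k(x,x')=x^\top x'$, and let $T=n^2$. As $n\to\infty$, DAGP-UCB satisfies $\mathbb P(R_T\ge T)\to1$, whereas $G_T$ and the right-hand side of (10) are $O(n^{3/2}\log n)=o(T)$.*

*Proof.* The values of the $n$ arms are independent standard Gaussians. If each arm $x$ is pulled $N_x$ times, then $\det(I+K_T/\lambda)=\prod_x(1+N_x/\lambda)$. Thus $\gamma_T\le\frac n2\log(1+T/\lambda)$. Since $b_T=O(\log n)$, both bounds are $O(n^{3/2}\log n)$.

Untried arms are identically distributed and independent of everything observed. We may therefore generate the process as follows. Draw $n$ independent records $(\theta_i,\epsilon_{i1},\epsilon_{i2},\dots)$, each consisting of an arm's value and the noises of its successive pulls. Assign record $i$ to the $i$-th distinct arm pulled. Assign the leftover records to the arms still untried after round $T$.

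After $r$ pulls, the arm with record $i$ has posterior mean

$$\frac{r\theta_i+\sum_{j\le r}\epsilon_{ij}}{r+\lambda}.$$

Call the record *persistent* if this exceeds $1$ for every $r\ge1$. By the strong law of large numbers, $Z_i=\inf_{r\ge1}r^{-1}\sum_{j\le r}\epsilon_{ij}$ is almost surely finite. It is independent of $\theta_i$, so the event $\theta_i+Z_i>1+\lambda$ has positive probability. That event implies persistence, because $r(1+\lambda)\ge r+\lambda$. Hence the records are independently persistent with a probability $p>0$ that depends only on $\lambda$.

Fix $m\ge1$, and take $n$ large enough that $\sqrt{b_T}\le n-m$. Consider a round $t\le T$ before which exactly $m$ distinct arms have been pulled. By independence, $S_t(x,x')=0$ for $x'\ne x$, and so $h_t(x)\le w_t(x)$. By symmetry, the $n-m$ untried arms have equal weights. Their posterior means are zero, so each has index at most

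$$\frac{\sqrt{b_T}}{n-m}\le1.\tag{11}$$

A pulled arm with a persistent record has index greater than $1$. Thus, if one of the first $m$ records is persistent, at most $m$ distinct arms are pulled in the $T$ rounds, and

$$R_T\ge T\Big(\max_{i\le n}\theta_i-\max_{i\le m}\theta_i\Big).$$

For fixed $m$, the difference in parentheses exceeds $1$ with probability tending to one. Therefore $\liminf_n\mathbb P(R_T\ge T)\ge1-(1-p)^m$. Letting $m\to\infty$ completes the proof. □

The argument has three immediate extensions.

*The greedy policy.* When $h_t\equiv0$, a case explicitly included in [6], untried arms have index zero and the same proof applies.

*Monte Carlo weights.* Suppose the weights are estimated from $N\ge4\sqrt{b_T}$ fresh draws per round. In the rounds considered in (11), the count of an untried arm is binomial with success probability $q\le1/(n-m)$. Its index can exceed $1$ only if the count exceeds $u=N/\sqrt{b_T}\ge4$. For large $n$, the Chernoff bound gives probability at most $(eNq/u)^u\le(e\sqrt{b_T}/(n-m))^4$. The sum over the $n^3$ arm–round pairs tends to zero, so the conclusion is unchanged.

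*Averaged regret.* For any $\sigma$-field $\mathcal G$, we have $\mathbb E[R_T\mid\mathcal G]\ge T\,\mathbb P(R_T\ge T\mid\mathcal G)$. By Markov's inequality, this is at least $T/2$ with probability tending to one. Averaging over the policy's randomness, the noise, or the prior therefore does not restore the bound.

### 5.2 Fixed Instance: An Asymptotic Guarantee

In Theorem 4 the instance grows with the horizon. On a fixed instance, DAGP-UCB eventually recovers, as do several other members of the family. Write $\sigma_\infty(x)=\lim_t\sigma_t(x)$.

**Theorem 5.** *Let $\mathcal D$ be finite and $k\not\equiv0$. Consider rule (2) with $\beta_t\to\infty$. Suppose there is a constant $C$ such that, almost surely, every arm $x$ satisfies:*

1. *$0\le h_t(x)\le C\sigma_{t-1}(x)$ for all $t$;*
2. *if $\sigma_\infty(x)>0$, then $\liminf_th_t(x)>0$.*

*Then, almost surely, $R_T=O(\beta_T)$, with a random implied constant, and $R_T=o(\sqrt{\beta_T\gamma_TT})$. DAGP-UCB satisfies both conditions, so it almost surely obeys (10) for all sufficiently large $T$.*

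*Proof.* Each $\mu_t(x)$ is a martingale bounded in $L^2$, so it converges almost surely, and $M=\sup_{t,x}|\mu_t(x)|$ is finite. An arm pulled $N\ge1$ times has posterior variance at most $\lambda/N$. Indeed, for a fixed design the variance in (1) is the least mean squared error of any estimator, and the sample mean achieves $\lambda/N$.

Some arm $z$ is pulled infinitely often, and $h_t(z)\to0$ by condition 1. Along the rounds in which $z$ is pulled, every arm $x$ satisfies

$$h_t(x)\le h_t(z)+2M/\sqrt{\beta_t}\to0.$$

Condition 2 now gives $\sigma_\infty(x)=0$ for all $x$. By bounded convergence, $\mathbb E(f(x)-\mu_t(x))^2=\mathbb E\,\sigma_t^2(x)\to0$. The almost-sure limit of $\mu_t(x)$ is therefore $f(x)$.

Let $x$ have gap $\Delta=f(x^*)-f(x)>0$. If $x$ is pulled in a sufficiently late round $t$, after $N\ge1$ earlier pulls, then

$$\Delta/2\le\mu_{t-1}(x^*)-\mu_{t-1}(x)\le\sqrt{\beta_t}\,h_t(x)\le C\sqrt{\beta_t\lambda/N}.$$

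Thus $N\le4C^2\lambda\beta_t/\Delta^2$. Summing over the finitely many arms gives $R_T=O(\beta_T)$. Since also $R_T=O(T)$, we have $R_T=O(\sqrt{\beta_TT})$. The second assertion follows because $\gamma_T\ge\frac12\log(1+T\max_xk(x,x)/\lambda)\to\infty$.

It remains to check the two conditions for DAGP-UCB. Put $s=\sigma_{t-1}(x)$ and $\rho=\sqrt{\lambda/(\lambda+s^2)}$. By the Cauchy–Schwarz inequality for the posterior covariance,

$$\sigma_{t,x}^2(x')=\sigma_{t-1}^2(x')-\frac{\operatorname{Cov}_{t-1}(f(x),f(x'))^2}{\lambda+s^2}\ge\rho^2\sigma_{t-1}^2(x'),$$

with equality at $x'=x$. Hence $0\le S_t(x,x')\le1-\rho\le1-\rho^2\le s/\lambda$, which gives condition 1 with $C=1/\lambda$.

If $\sigma_\infty(x)>0$, then $S_t(x,x)=s(1-\rho)$ has a positive limit. Moreover, the event that $Y_x>M$ and $Y_z\le M$ for all $z\ne x$ shows that

$$w_t(x)\ge2^{1-|\mathcal D|}\,\Phi\big(-2M/\sigma_\infty(x)\big)>0,$$

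where $\Phi$ is the standard Gaussian distribution function. Since $h_t(x)\ge w_t(x)S_t(x,x)$, condition 2 follows. □

Both conditions also hold for $h_t(x)=\sigma_{t-1}(x)$, which is used by GP-UCB and by IGP-UCB [3]. By the computation above, they hold for $h_t(x)=S_t(x,x)$ as well, which is the URGP-UCB rule of [6]. Theorem 5 gives no estimate of the time from which the bound applies, so it is weaker than a finite-time guarantee.

## 6 CONCLUSIONS AND FUTURE WORKS

Theorems 1, 2, and 4 of [6] are false as stated, because the information gain does not bound the accumulated maximum posterior variance. Restricting the selection to admissible arms restores both finite-domain bounds with their original constants, and the compact-domain bound with its original order in $T$. Unmodified DAGP-UCB retains an almost-sure asymptotic guarantee on each fixed finite instance. These results do not contradict the experiments in [6], which use strongly correlated arms and short horizons.

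We have not tested whether restricted DAGP-UCB keeps the empirical advantage reported there. It also remains to determine which assumptions on the correlation between arms give the unrestricted algorithm a useful finite-time bound.
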